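# Unbiased Quantum Gradient Estimation at the Holevo Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent on quantum data calls for an unbiased estimate of $p$ non-commuting partial derivatives from a batch of $B$ samples that cannot be copied. Known unbiased estimators either lose a factor of $p$ in variance or have guarantees that deteriorate exponentially with the locality of the circuit or the number of qubits. We prove that the optimal variance is $\Theta(p/B+p^2/B^2)$. More precisely, for any $p$ observables of norm at most one, we construct a measurement that is exactly unbiased at every state and exceeds the Holevo–Cramér–Rao bound of that state by only $O((p/B)^{4/3}+(p/B)^2)$. The Holevo limit is thus reached once the samples greatly outnumber the parameters, whatever the dimension, and this condition is necessary. As consequences, we obtain the optimal strongly convex training rate for every batch size, sample-optimal dimension-free shadow tomography at high precision, and the trade-off between batch size and sample size in shadow tomography up to logarithms. The results concern sample complexity, not running time.

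## 1 Introduction

Quantum machine learning is most promising when the data are quantum from the outset, as in sensing and simulation. Such data are expensive, and measuring a sample disturbs it. Training a variational quantum algorithm (VQA) therefore depends on how much of the gradient can be extracted from each sample.

Heidari et al. [1] asked whether samples can be used fundamentally better than by estimating one partial derivative at a time. Their quantum shadow gradient descent (QSGD) obtains an unbiased estimate of the entire gradient from one sample. Its variance is exponential in the locality $k$ of the gradient observables, so it does not help for deep circuits.

This leaves a basic question. *What is the least variance of an unbiased gradient estimator for an arbitrary ansatz?* A classical batch gives total variance at most $p/B$. Measuring the derivatives separately gives $p^2/B$. Quantum estimation theory says that collective measurements eventually reach the Holevo bound, which is at most $2p/B$. However, its guarantees are asymptotic or require a batch that grows with the Hilbert space dimension. We show that the number of parameters determines when this limit sets in.

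### 1.1 Summary of the main contributions

**Optimal unbiased estimation.** For $p$ observables of norm at most one, every unbiased estimator has variance at least $h(\rho)/B$, where $h(\rho)\le 2p$ is the Holevo function. Theorem 1 gives a single measurement, unbiased for all $\rho$, with variance
$$\frac{h(\rho)}{B}+O\!\left((p/B)^{4/3}+(p/B)^2\right).$$
Theorem 2 gives an ansatz for which the excess over $h(\rho)/B$ is at least $p(p-1)/B^2$.

**Training without locality.** With $B=p$, every ansatz has the convergence guarantee of QSGD with the exponential locality factor replaced by a constant. For well-conditioned strongly convex losses, the excess loss after $n$ samples is of order $p^2/(n\min\{B,p\})$. No algorithm that measures at most $B$ samples jointly does better, biased or not (Theorem 3).

**Shadow tomography.** Estimating $p$ observables to accuracy $\epsilon$ takes the classical $O(\epsilon^{-2}\log p)$ samples whenever $\epsilon\le 1/(\sqrt p\log p)$, in any dimension. With batches of size $B$, up to nearly $\epsilon^{-2}$, it takes $(1+p/B)/\epsilon^2$ samples up to logarithms (Theorem 4).

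## 2 Preliminaries and Model

**Notation.** We write $[p]=\{1,\dots,p\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_1$ the trace norm, and $\|\cdot\|_2$ the Hilbert–Schmidt norm. Real and imaginary parts of matrices are taken entrywise. Samples are finite-dimensional. The letters $c,C$ denote positive universal constants.

### 2.1 Variational Quantum Algorithms

An ansatz $U(a)$, $a\in\mathbb R^p$, is a product of fixed unitaries and rotations $e^{ia_jP_j/2}$ about Pauli strings. A random labeled sample has state $\rho=\mathbb E\,|\phi\rangle\langle\phi|\otimes|y\rangle\langle y|$. The expected loss is
$$\mathcal L(a)=\operatorname{tr}\big(\rho\,U(a)^\dagger OU(a)\big),\qquad \|O\|\le1 .$$
At a fixed $a$, its partial derivatives are
$$\mu_j(\rho)=\operatorname{tr}(\rho A_j),\qquad A_j=\partial_{a_j}\big(U^\dagger OU\big),\qquad \|A_j\|\le 1 .$$
Our upper bounds apply to any Hermitian $A_1,\dots,A_p$.

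### 2.2 Gradient-based optimizers

**Gradient Estimation.** A $B$-sample estimator is a POVM on $\rho^{\otimes B}$ with outcome $g\in\mathbb R^p$. It is *unbiased* if $\mathbb E_\rho\,g=\mu(\rho)$ for every state $\rho$. Its variance is $\operatorname{Var}_\rho(g)=\mathbb E_\rho\|g-\mu(\rho)\|^2$.

A protocol has *batch size* $B$ if it adaptively measures groups of at most $B$ fresh samples and keeps only classical information between groups.

**Measurement incompatibility.** Define
$$Z_{jk}(\rho)=\operatorname{tr}\big(\rho(A_j-\mu_j)(A_k-\mu_k)\big),\qquad h(\rho)=\operatorname{tr}Z(\rho)+\|\operatorname{Im}Z(\rho)\|_1 .$$
The first term of $h$ is the ordinary variance. The second measures non-commutativity, since $\operatorname{Im}Z_{jk}=\operatorname{tr}(\rho[A_j,A_k])/2i$. As $Z\succeq0$, we have $h\le2\operatorname{tr}Z$. Holevo's bound [2] states that every unbiased estimator satisfies
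$$\operatorname{Var}_\rho(g)\ge h(\rho)/B\quad\text{for all }\rho. \tag{1}$$
Appendix C recalls the proof.

## 3 Main Results

Section 3.1 states the estimation bounds and Section 3.2 describes the measurement. Sections 3.3 and 3.4 give the applications. Proofs are in the appendices.

### 3.1 Gradient Estimation

**Theorem 1.** *Let $A_1,\dots,A_p$ be Hermitian operators in any finite dimension.*

*(a) If $B\ge p$ and $\sum_jA_j^2\preceq R^2I$, there is an unbiased $B$-sample estimator such that, for every $\rho$,*
$$\operatorname{Var}_\rho(g)\le\frac{h(\rho)}B+\frac{75R^2}{B}\Big(\frac pB\Big)^{1/3}.$$

*(b) If $\|A_j\|\le1$ for all $j$, then for every $B\ge1$ there is an unbiased $B$-sample estimator such that, for every $\rho$,*
$$\operatorname{Var}_\rho(g)\le\frac{h(\rho)}B+C\Big[\Big(\frac pB\Big)^{4/3}+\Big(\frac pB\Big)^2\Big].$$

No assumption is made on the rank or spectrum of $\rho$. Part (a) also covers any positive definite quadratic cost, by a linear change of the observables.

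**Theorem 2.** *For every $p$ there are an ansatz on $\lceil p/2\rceil$ qubits, a parameter value, and a state $\rho$ with $h(\rho)=p$, such that every unbiased $B$-sample gradient estimator has*
$$\operatorname{Var}_\rho(g)\ge\frac pB+\frac{p(p-1)}{B^2}.$$

The optimal worst-case variance is therefore $\Theta(p/B+p^2/B^2)$. For $p\ge2$, the excess over (1) can be made $o(p/B)$ uniformly if and only if $B/p\to\infty$.

At $B=1$ the lower bound is $p^2$. Measuring one random coordinate and rescaling, as in RQSGD [3], attains this value. Hence some structural assumption is unavoidable in QSGD.

### 3.2 The measurement

We couple every sample to the same $p$ continuous pointer variables and then measure the pointer momenta. The coupling disturbs the samples, which causes bias. It also rotates all samples by the same random unitary, which causes an error that does not average out over the batch. We remove the first effect by calibration and the second with an auxiliary system that we call the mirror.

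**Calibration.** Fix $R>0$ with $\sum_jA_j^2\preceq R^2I$, and a strength $\kappa\in(0,1]$. Put $q=\kappa^2/(16R^2)$ and let $\xi\sim\mathcal N(0,qI_p)$. For Hermitian $K_1,\dots,K_p$, define
$$H(\xi)=\sum_j\xi_jK_j,\qquad W(\xi)=e^{iH(\xi)},\qquad \tilde A_j(\xi)=-iW^\dagger\partial_jW=\int_0^1e^{-isH}K_je^{isH}\,ds .$$

**Lemma 1.** *There are $K_j$ with $\sum_jK_j^2\preceq4R^2I$ and $\|K_j\|\le2\|A_j\|$ such that $\Delta_j(\xi):=\tilde A_j(\xi)-A_j$ satisfies*
$$\mathbb E_\xi\Delta_j=0,\qquad \sum_j\mathbb E_\xi\Delta_j^2\preceq\kappa^2R^2I .$$

We fix these $K_j$ from now on.

**The pointers.** Let $\varphi$ be the square root of the density of $\xi$. For a smooth family of unit vectors $\Xi(\xi)$ with bounded first derivatives, define its *drift* and *spread* by
$$d_j=\langle\Xi,-i\partial_j\Xi\rangle\in\mathbb R,\qquad s_j=\|\partial_j\Xi\|^2-d_j^2 .$$
Both are additive under tensor products.

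**Lemma 2.** *Measuring the commuting momenta $-i\partial_j$ in the state $\varphi(\xi)\Xi(\xi)$ gives an outcome $y$ such that, for every real $t$,*
$$\mathbb E\,y_j=\mathbb E_\xi\, d_j,\qquad \mathbb E(y_j-t)^2=\frac1{4q}+\mathbb E_\xi\big[s_j+(d_j-t)^2\big].$$

**The mirror.** A purified sample $W(\xi)\rho^{1/2}$ has drift $\mu_j(\rho)+\operatorname{tr}(\rho\Delta_j)$. Its spread is the variance of $\tilde A_j$ in $\rho$. The mirror subtracts the unwanted part of the drift, as predicted by a guess $\hat\rho$.

**Lemma 3.** *For every state $\hat\rho$ and every $N\ge1$, there is a family $\chi(\xi)$ with*
$$d_j=-N\operatorname{tr}\big(\hat\rho\,\Delta_j(\xi)\big),\qquad \sum_j\mathbb E_\xi\, s_j\le N\big(\|\operatorname{Im}Z(\hat\rho)\|_1+9\kappa R^2\big).$$
*There is also a family with the same drift and $s_j\le9N\|A_j\|^2$ for every $j$.*

The mirror's drift has mean zero for every $\hat\rho$, so a poor guess never creates bias. The noise it adds is, to leading order, the second term of the Holevo function.

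**The pilot.** The guess only has to predict $\operatorname{tr}(\rho\Delta_j(\xi))$ and $\operatorname{Im}Z(\rho)$ in mean square. This requires no tomography. The next lemma is a form of [4, Proposition 2.2], which rests on [5].

**Lemma 4.** *Let $X_\ell(\xi)$ be finitely many random Hermitian operators with $\sum_\ell\mathbb E_\xi X_\ell^2\preceq rI$, where $r>0$. There is a finite-outcome measurement on $N_0$ samples that returns a state $\hat\rho$ such that, for every $\rho$,*
$$\mathbb E_{\hat\rho}\sum_\ell\mathbb E_\xi\big(\operatorname{tr}[(\rho-\hat\rho)X_\ell]\big)^2\le 3r/N_0 .$$

**Algorithm 1** (for $B\ge\max\{p,2\}$).

1. Set $\kappa=(p/B)^{1/3}$, $N_0=\lceil\kappa B/4\rceil$ and $N=B-N_0$.
2. Obtain $\hat\rho$ from $N_0$ samples by Lemma 4, applied to the operators $\Delta_j(\xi)/(\kappa R)$ and $[A_j,A_k]/(2iR^2)$.
3. Prepare the pointers and the mirror in the state $\varphi(\xi)\chi(\xi)$.
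4. Apply $W(\xi)$, controlled on the pointers, to each remaining sample, and discard that sample.
5. Measure the pointer momenta $y$ and **return** $g=y/N$.

### 3.3 Convergence analysis

We use the update $a^{(t+1)}=a^{(t)}-\eta_tg_t$, where $g_t$ comes from Theorem 1 on a fresh batch. A run of $T$ iterations consumes $n=BT$ samples.

Call a loss *well-conditioned* if its Hessian lies between $I/4$ and $I$ on a known ball of radius at most one that contains a global minimizer $a^*$.

**Theorem 3.** *(a) Let $B\le p$ and $0<\epsilon\le1$, and let $\nabla\mathcal L$ be $\mathfrak L$-Lipschitz. For any ansatz, a suitable constant step size gives*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla\mathcal L(a^{(t)})\|^2\Big]\le\epsilon+C\,\frac{\mathfrak L\,p^2}{B\,n\,\epsilon}\big(\mathcal L(a^{(1)})-\min\mathcal L\big).$$

*(b) For $B\le p$ and a well-conditioned loss, the projected update gives*
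$$\mathbb E\,\mathcal L(a^{(T)})-\mathcal L(a^*)\le C\,\frac{p^2}{Bn}.$$

*(c) For every $p$ there are an ansatz and a family of states with well-conditioned losses such that any protocol with batch size $B$ and at most $n$ samples has, on one of these states, expected excess loss at least*
$$c\min\Big\{1,\ \frac{p^2}{n\min\{B,p\}}\Big\}.$$

The argument of [1] gives (a) with $p\,2^{O(k)}$ in place of $p^2/B$. Taking $B=p$ removes the locality factor. Parts (b) and (c) show that the worst-case benefit of joint measurement grows linearly in $B$ until $B=p$, and then stops.

### 3.4 Shadow tomography

In shadow tomography, each $\mu_j(\rho)$ must be estimated to within $\epsilon$. Let $n^*(p,\epsilon,B)$ be the number of samples needed to do this with probability $2/3$ and batch size $B$. We take the worst case over dimensions, states, and observables of norm at most one.

**Theorem 4.** *Let $p\ge2$, $0<\epsilon\le1/6$ and $0<\delta\le1/3$.*

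*(a) With unrestricted batch size, $O\big(\epsilon^{-2}\log(p/\delta)+p\log^3(p/\delta)\big)$ samples suffice for success probability $1-\delta$.*

*(b) If $1\le B\le c/(\epsilon^2\log(p/\epsilon))$, then*
$$c\,\frac{1+p/B}{\epsilon^2}\ \le\ n^*(p,\epsilon,B)\ \le\ C\,\frac{1+p/B}{\epsilon^2}\log^4p .$$

Part (a) matches the classical optimum when $\epsilon\le1/(\sqrt p\log(p/\delta))$. For $B\ge C\epsilon^{-2}\log^2p$, it is known that $n^*=O(\epsilon^{-2}\log^2p)$ [4, 6]. Together with (b), this determines $n^*$ up to logarithms outside a polylogarithmic window around $B=\epsilon^{-2}$. For large $p$, the cost falls like $1/B$ and then drops abruptly in that window.

## 4 Related results

**Estimation theory.** Asymptotic attainability of the Holevo bound is established in [7, 8, 9], and a realization with bosonic ancillas is proposed in [10]. Pelecanos, Spilecki and Wright [11] give an exactly unbiased estimator with finite-sample guarantees that depend on the dimension. Grewal et al. [4] obtain dimension-free mean square error $2p/B$ with no guarantee of unbiasedness. Bias does not shrink when batches are averaged, so that result does not give the upper bounds of Theorems 3(b) and 4(b). To our knowledge, Theorem 1 is the first exactly unbiased attainment of the Holevo bound with a dimension-free remainder.

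**Shadow tomography.** The best published dimension-free bound is $O(\epsilon^{-2}\log p\log(p/\delta))$ [4, 6]. The classical rate was known for $\epsilon\lesssim1/D$ in dimension $D$ [11]. Lower bounds for one-copy and few-copy measurements appear in [12, 13, 14, 15]. In particular, [13, 14] limit the gain from $B$ copies to a factor of order $B$ at high precision. Our upper bounds show that this gain is achieved in the worst case. The connection between shadow tomography and gradients is developed in [16].

**Techniques.** Joint readout with Gaussian pointers goes back to Arthurs and Kelly [17]. Phase kickback from samples is used for training in [18] and for shadow tomography in [19]. Cancelling back-action with a system of opposite commutation relations is familiar for linear systems [2, 20]. The new steps here are the exact calibration and a mirror that reproduces the full nonlinear back-action of a pilot state. Theorem 2 uses the block positivity behind the Nagaoka–Hayashi bound [21].

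## Conclusion

A batch of order $p$ is necessary and sufficient, in the worst case, for an unbiased quantum gradient estimate to have the classical order of variance. Larger batches approach the Holevo bound at every state, independently of the dimension.

Two questions remain open. The pilot and the calibration come from existence arguments, and we do not give efficient circuits for them. Also, for $B\gg p$, the optimal excess over the Holevo bound is only located between the orders $(p/B)^2$ and $(p/B)^{4/3}$.

## Appendix A. Proofs of Lemmas 1–4

### Proof of Lemma 1

For $S\subseteq[p]$, define the seminorm $\|K\|_S=\|\sum_{j\in S}K_j^2\|^{1/2}$ on Hermitian tuples. Let $\mathcal K$ be the compact convex set on which $\|K\|_{[p]}\le2R$ and $\|K_j\|\le2\|A_j\|$ for all $j$.

For $K\in\mathcal K$, we have $\mathbb E H^2=q\sum_jK_j^2\preceq\kappa^2I/4$. Hence, for each fixed vector $v$,
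$$\mathbb E\|(e^{isH}-I)v\|^2\le s^2\kappa^2\|v\|^2/4 .$$
We apply this to both terms in
$$e^{-isH}K_je^{isH}-K_j=e^{-isH}\big[K_j(e^{isH}-I)-(e^{isH}-I)K_j\big].$$
For a unit vector $v$, Minkowski's inequality gives
$$\Big(\sum_{j\in S}\mathbb E\|(\tilde A_j-K_j)v\|^2\Big)^{1/2}\le\int_0^1s\kappa\|K\|_S\,ds=\frac\kappa2\|K\|_S. \tag{2}$$

By Jensen's inequality, $\|K-\mathbb E\tilde A\|_S\le\|K\|_S/2$. Taking $S=[p]$ and $S=\{j\}$ shows that the continuous map $K\mapsto A+K-\mathbb E\tilde A$ sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, at which $\mathbb E\tilde A_j=A_j$.

Finally, centering reduces the second moment, so $\mathbb E\Delta_j^2\preceq\mathbb E(\tilde A_j-K_j)^2$. The last claim follows from (2). ∎

### Proof of Lemma 2

We have
$$(-i\partial_j-t)(\varphi\Xi)=-i(\partial_j\varphi)\Xi+\varphi\,(-i\partial_j-t)\Xi .$$
Pairing with $\varphi\Xi$ gives the mean, since $\int\varphi\,\partial_j\varphi=0$. In the squared norm, the cross term vanishes because $\varphi$ and $d_j-t$ are real. The two remaining terms are $\int(\partial_j\varphi)^2=1/(4q)$ and $\mathbb E_\xi[s_j+(d_j-t)^2]$. ∎

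### Proof of Lemma 3

Put $b=\mu(\hat\rho)$, so that $\|b\|\le R$. In Hilbert–Schmidt space, define
$$V(\xi)=e^{-i\xi\cdot b}W(\xi),\qquad u(\xi)=V(\xi)\hat\rho^{1/2},\qquad t_j=i(A_j-b_j)\hat\rho^{1/2}.$$
Then $\partial_ju=iV(\tilde A_j-b_j)\hat\rho^{1/2}$, and therefore
$$\operatorname{Im}\langle u,\partial_ju\rangle=\operatorname{tr}(\hat\rho\Delta_j),\qquad \langle t_j,t_k\rangle=Z_{jk}(\hat\rho).$$
Also $\partial_ju-t_j=iV\Delta_j\hat\rho^{1/2}+(V-I)t_j$, and
$$\mathbb E(V-I)^\dagger(V-I)\preceq q\sum_j(K_j-b_j)^2\preceq\tfrac9{16}\kappa^2I .$$
Since $\sum_j\|t_j\|_2^2\le R^2$, Lemma 1 yields
$$\Big(\sum_j\mathbb E\|\partial_ju-t_j\|_2^2\Big)^{1/2}\le2\kappa R. \tag{3}$$

**Reversing the drift.** Regard Hilbert–Schmidt space as a real Euclidean space $\mathbb R^\nu$. Then $\operatorname{Im}\langle v,w\rangle=v^TJw$ for a skew-symmetric orthogonal matrix $J$. Let $G$ be any real symmetric matrix with $G-iJ\succeq0$. Set
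$$\alpha(\xi)=\sqrt N\,(G-iJ)^{1/2}u(\xi)\in\mathbb C^\nu,$$
and let $\chi(\xi)$ be the $\nu$-mode coherent state with amplitude $\alpha(\xi)$.

Coherent states with amplitudes $\alpha,\alpha'$ have inner product $\exp(\langle\alpha,\alpha'\rangle-\|\alpha\|^2/2-\|\alpha'\|^2/2)$. Differentiating gives
$$d_j=\operatorname{Im}\langle\alpha,\partial_j\alpha\rangle=-N\operatorname{tr}(\hat\rho\Delta_j),\qquad s_j=\|\partial_j\alpha\|^2=N(\partial_ju)^TG\,\partial_ju .$$
Both are bounded in $\xi$. The choice $G=I$ proves the second claim, because $\|\partial_ju\|_2\le3\|A_j\|$.

**Minimizing the spread.** On square-integrable $\mathbb R^p$-valued functions of $\xi$, define real linear maps into $\mathbb R^\nu$ by
$$\mathcal Tf=\sum_j\mathbb E[f_j\,\partial_ju],\qquad \mathcal T_0f=\sum_j\mathbb E[f_j]\,t_j .$$
With $M=\mathcal T\mathcal T^T$, we have $\sum_j\mathbb E s_j=N\operatorname{tr}(GM)$. For $\lambda>0$, put
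$$M_\lambda=M+\lambda I,\qquad \Omega=M_\lambda^{1/2}JM_\lambda^{1/2},\qquad G=M_\lambda^{-1/2}|\Omega|M_\lambda^{-1/2}.$$
The matrix $|\Omega|=(\Omega^T\Omega)^{1/2}$ is real and dominates the Hermitian matrix $i\Omega$. Thus $G-iJ\succeq0$. Moreover, as $\lambda\to0$,
$$\operatorname{tr}(GM)\le\|\Omega\|_1\longrightarrow\|M^{1/2}JM^{1/2}\|_1=\|\mathcal T^TJ\mathcal T\|_1,$$
where the equality follows from the polar decomposition of $\mathcal T$.

The operator $\mathcal T_0^TJ\mathcal T_0$ equals $\operatorname{Im}Z(\hat\rho)$ on constant functions and vanishes on their orthogonal complement. We have $\|\mathcal T_0\|_2\le R$, and (3) says that $\|\mathcal T-\mathcal T_0\|_2\le2\kappa R$. Hölder's inequality gives
$$\|\mathcal T^TJ\mathcal T\|_1\le\|\operatorname{Im}Z(\hat\rho)\|_1+4\kappa R^2+4\kappa^2R^2 .$$
A sufficiently small $\lambda$ proves the first claim. ∎

### Proof of Lemma 4

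We use [5, Theorem 3.6]; see also [6, Theorem 2.4]. For a finite ensemble, the pretty good measurement returns a member of the ensemble. For every real function of the state, evaluating it at that member has at most twice the optimal Bayesian mean square error.

Take any prior on a finite net of states, and apply this result to $N_0$ copies. Compare with measuring an observable $X$ on each copy and averaging. This gives
$$\mathbb E\big(\operatorname{tr}[(\rho-\hat\rho)X]\big)^2\le2\,\mathbb E\operatorname{tr}(\rho X^2)/N_0 .$$
The measurement does not depend on $X$. We may therefore sum over $\ell$ and integrate over $\xi$, obtaining Bayes risk at most $2r/N_0$.

The risk is bilinear in the prior and in the POVM with outcomes in the net. By the minimax theorem, one POVM has risk at most $2r/N_0$ at every net point. The risk is Lipschitz in $\rho$, with a constant independent of the POVM and the net. A fine enough net completes the proof. ∎

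## Appendix B. Proof of Theorem 1

**Part (a).** If $B=p=1$, measure $A_1$. Otherwise run Algorithm 1. We have $N\ge B/2$ and, since $\kappa B\ge1$, also $\kappa B/4\le N_0\le5\kappa B/4$.

Condition on $\hat\rho$ and apply Lemma 2 to $\Xi=(W\rho^{1/2})^{\otimes N}\otimes\chi$. Its drift is
$$N\big(\mu_j(\rho)+\operatorname{tr}[(\rho-\hat\rho)\Delta_j]\big).$$
By Lemma 1, $\mathbb E[g\mid\hat\rho]=\mu(\rho)$, so $g$ is unbiased. Writing $s_j$ for the spread of the mirror,
$$\mathbb E\big[(g_j-\mu_j)^2\mid\hat\rho\big]=\frac{4R^2}{\kappa^2N^2}+\frac{\mathbb E_\xi\operatorname{Var}_\rho\tilde A_j}{N}+\frac{\mathbb E_\xi s_j}{N^2}+\mathbb E_\xi\big(\operatorname{tr}[(\rho-\hat\rho)\Delta_j]\big)^2. \tag{4}$$

To apply Lemma 4, note that
$$\sum_{j,k}\Big(\frac{[A_j,A_k]}{2i}\Big)^2\preceq\sum_{j,k}A_kA_j^2A_k\preceq R^4I .$$
The pilot therefore has $r=2$. The trace norm of a $p\times p$ matrix is at most $\sqrt p$ times its Hilbert–Schmidt norm. Using $p=\kappa^3B$, we get
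$$\mathbb E\|\operatorname{Im}Z(\hat\rho)-\operatorname{Im}Z(\rho)\|_1\le R^2\sqrt{6p/N_0}\le5\kappa R^2 .$$
Since $\mathbb E_\xi\Delta_j=0$, we also have $\sum_j\mathbb E_\xi\operatorname{Var}_\rho\tilde A_j\le\operatorname{tr}Z(\rho)+\kappa^2R^2$.

Now sum (4) over $j$ and average over $\hat\rho$.

- The first term contributes at most $16\kappa R^2/B$.
- By Lemma 3, the two middle terms contribute at most $(h(\rho)+15\kappa R^2)/N$. Since $h(\rho)\le2R^2$, this is at most $h(\rho)/B+35\kappa R^2/B$.
- By Lemma 4, the last term contributes at most $6\kappa^2R^2/N_0\le24\kappa R^2/B$.

The total is at most $h(\rho)/B+75\kappa R^2/B$.

**Part (b).** For $B\ge p$, use (a) with $R^2=p$. For $B=1$, measure a uniformly random $A_j$ and return $p$ times the outcome in coordinate $j$.

For $2\le B<p$, let $b=\lfloor B/2\rfloor$. Partition $[p]$ into $L=\lceil p/b\rceil$ groups of size at most $b$. Lemma 4 uses $b$ samples to produce a vector $z$ with $\mathbb E\|z-\mu\|^2\le3p/b$. Choose a group $S$ uniformly. Apply (a) to $b$ further samples to obtain an unbiased estimate $g_S$ of $\mu_S$ with variance at most $77|S|/b$. Return
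$$g=z+L(g_S-z_S),$$
where the correction is supported on $S$. Given $z$, the mean of $g$ is $\mu$. Its variance is at most
$$L\sum_S\mathbb E\|g_S-z_S\|^2\le80Lp/b=O(p^2/B^2).\qquad∎$$

## Appendix C. Proof of Theorem 2

Let $M(dg)$ be an unbiased POVM. Averaging over permutations of the samples does not change its statistics on $\rho^{\otimes B}$, so assume it is permutation invariant. The operators $\rho^{\otimes B}$ span all permutation-invariant operators. Unbiasedness therefore implies
$$\int g_j\,M(dg)=\bar A_j:=\frac1B\sum_{s=1}^BA_j^{(s)}.$$
Put $Q_{jk}=\int g_jg_k\,M(dg)$. The block matrix
$$\big[Q_{jk}-\bar A_j\bar A_k\big]_{j,k}=\Big[\int(g_j-\bar A_j)M(dg)(g_k-\bar A_k)\Big]_{j,k} \tag{5}$$
is positive semidefinite.

Taking expectations in (5) shows that the real covariance matrix $\Sigma$ of $g$ satisfies $B\Sigma\succeq Z$. Hence $B\Sigma-\operatorname{Re}Z\succeq\pm i\operatorname{Im}Z$, which proves (1).

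Choose pairwise anticommuting Pauli strings $\gamma_0,\dots,\gamma_p$ in dimension $D=2^{\lceil p/2\rceil}$. Use a constant label and set
$$O=-\gamma_0,\qquad U(a)=e^{a_1\gamma_0\gamma_1/2}\cdots e^{a_p\gamma_0\gamma_p/2}. \tag{6}$$
Each factor is a Pauli rotation. At $a=0$ we have $A_j=-\gamma_j$. At $\rho=I/D$ we have $\mu=0$ and $Z=I_p$, so $h(\rho)=p$. We may assume the variance at this state is finite.

Let $\tau$ be the normalized trace. The block matrix $\Gamma_{jk}=\frac1B\sum_s\gamma_j^{(s)}\gamma_k^{(s)}$ is positive semidefinite. Its diagonal blocks are $I$, and $\Gamma_{jk}=-\Gamma_{kj}$ for $j\ne k$. Pair it with (5). Since $Q_{jk}=Q_{kj}$, the off-diagonal terms involving $Q$ cancel, leaving
$$\operatorname{Var}_\rho(g)=\sum_j\tau(Q_{jj})\ge\sum_{j,k}\tau(\bar A_j\bar A_k\Gamma_{kj}).$$
Each diagonal term equals $1/B$. For $j\ne k$, the trace $\tau(\gamma_j^{(s)}\gamma_k^{(t)}\gamma_k^{(u)}\gamma_j^{(u)})$ is one if $s=t=u$ and zero otherwise. Each off-diagonal term therefore equals $1/B^2$. ∎

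## Appendix D. Proof of Theorem 3

**Upper bounds.** For $B\le p$, Theorem 1 bounds the variance by $\sigma^2=Cp^2/B^2\ge1$.

By [22, Theorem 4.8], unbiased SGD with variance at most $\sigma^2$ and step size $\eta\le1/\mathfrak L$ has expected average squared gradient at most
$$\eta\mathfrak L\sigma^2+\frac{2(\mathcal L(a^{(1)})-\min\mathcal L)}{\eta T}.$$
Taking $\eta=\epsilon/(\mathfrak L\sigma^2)$ proves (a).

By [23, Theorem 1], for an $\alpha$-strongly convex, $\mathfrak L$-smooth loss with $\nabla\mathcal L(a^*)=0$, projected SGD with steps $1/(\alpha t)$ and $\mathbb E\|g_t\|^2\le G^2$ has expected excess loss at most $2\mathfrak LG^2/(\alpha^2T)$. Here $\alpha=1/4$, $\mathfrak L=1$ and $G^2=\sigma^2+4$, which proves (b).

**A hard family.** For the ansatz (6), $U^\dagger\gamma_0U=\sum_{j=0}^px_j(a)\gamma_j$, where $x(a)$ is the unit vector with
$$x_0=\prod_k\cos a_k,\qquad x_j=\sin a_j\prod_{k<j}\cos a_k .$$
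Fix a small universal $r\le1/2$. For $\|\theta\|\le r/4$, put $v=(1/2,\theta)$ and $\rho_\theta=(I+\sum_jv_j\gamma_j)/D$. Then $\rho_\theta\succeq I/(4D)$ and $\mathcal L(a)=-v\cdot x(a)$.

Let $\|a\|\le r$ and let $w$ be a unit direction. Any product $f=\prod_{k\in S}\cos a_k$ satisfies
$$\partial_wf=-f\sum_{k\in S}w_k\tan a_k,\qquad \partial_w^2f=f\Big[\Big(\sum_{k\in S}w_k\tan a_k\Big)^2-\sum_{k\in S}w_k^2\sec^2a_k\Big].$$
Thus $|\partial_wf|\le2r$, $|\partial_w^2f|\le2$, and $\partial_w^2x_0=-1+O(r^2)$. For $j\ge1$, the product rule gives $|\partial_w^2x_j|\le3|a_j|+4r|w_j|$. Hence $\partial_w^2\mathcal L=1/2+O(r)$.

A global minimizer solves $x(a^*)=v/\|v\|$ with all $|a_j^*|<\pi/2$. It satisfies $|a_j^*|\le\frac\pi2|x_j|/x_0=\pi|\theta_j|$, so $\|a^*\|<r$. The losses are therefore well-conditioned for small $r$.

The excess loss of any $a$ is $\frac{\|v\|}2\|x(a)-x(a^*)\|^2$. The map
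$$\hat\theta(x)=\frac{(x_1,\dots,x_p)}{2\max\{x_0,1/2\}}$$
is $3$-Lipschitz on the sphere and sends $x(a^*)$ to $\theta$. So the excess loss is at least $\|\hat\theta(x(a))-\theta\|^2/36$.

**Fisher information.** Put $L_j=\rho_\theta^{-1/2}\gamma_j\rho_\theta^{-1/2}/D$. Then $\operatorname{tr}(\rho_\theta L_j)=0$ and $\|\sum_jw_jL_j\|\le4\|w\|$.

Consider an outcome with POVM element, or density, $M$ on $b$ samples. Its score for $\theta_j$ is $\operatorname{tr}(\omega\sum_sL_j^{(s)})$, where $\omega$ is the state proportional to $(\rho_\theta^{1/2})^{\otimes b}M(\rho_\theta^{1/2})^{\otimes b}$. The score vector thus has norm at most $4b$. Since $\mathbb E\,\omega=\rho_\theta^{\otimes b}$, each coordinate has second moment at most $b\operatorname{tr}(\rho_\theta L_j^2)\le16b$.

The trace of the Fisher information of the batch is therefore at most $16b\min\{b,p\}$. By the chain rule, that of an adaptive protocol is at most $16n\min\{B,p\}$.

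Give the coordinates of $\theta$ independent cosine-squared priors on $[-r/(4\sqrt p),\,r/(4\sqrt p)]$. The prior information has trace $16\pi^2p^2/r^2$. The van Trees inequality [24] gives
$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{p^2}{16n\min\{B,p\}+16\pi^2p^2/r^2},$$
which proves (c). ∎

## Appendix E. Proof of Theorem 4

### Upper bounds

We need a pilot that is accurate for all coordinates at once.

**Lemma 5.** *Suppose $\|\Delta_j(\xi)\|\le3$, and let $\eta\le1$ and $\delta\le1/2$. From $O(\eta^{-2}\log^3(p/(\eta\delta)))$ samples one can obtain $\hat\rho$ such that, for every $\rho$, with probability at least $1-\delta$,*
$$\max_j\mathbb E_\xi\big(\operatorname{tr}[(\rho-\hat\rho)\Delta_j]\big)^2\le\eta^2 .$$

*Proof.* We use [6, Theorem 3.2]. For each finite prior and $\eta',\tau\in(0,1/2)$, there is a measurement on $O(\eta'^{-2}\log^3(1/\tau))$ copies with the following property. For every $0\preceq E\preceq I$, some function of the outcome is within $\eta'$ of $\operatorname{tr}(\rho E)$, except with probability $\tau$ over the prior and the outcome. The measurement does not depend on $E$.

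Draw $\hat\rho$ from the posterior. It has the same joint law with the outcome as $\rho$ has. Taking $E=(3I+\Delta_j(\xi))/6$ shows that $|\operatorname{tr}[(\rho-\hat\rho)\Delta_j(\xi)]|>12\eta'$ with probability at most $2\tau$.

The maximum in the lemma is thus at most $144\eta'^2$ plus a nonnegative variable of mean at most $72p\tau$. Take $\eta'=c\eta$ and $\tau=c\delta\eta^2/p$. By Markov's inequality, the maximum exceeds $\eta^2/4$ with probability at most $\delta/2$. The minimax and net argument of Lemma 4 finishes the proof. ∎

Use $R^2=p$, $\kappa=1$, and the second mirror of Lemma 3. Given a successful pilot, (4) shows that $N\ge p$ samples yield an unbiased estimate with
$$\operatorname{Var}(g_j)\le\frac{4p}{N^2}+\frac4N+\frac9N+\eta^2\le\frac{17}N+\eta^2\quad\text{for every }j. \tag{7}$$
The same pilot can serve any number of independent batches.

For (a), take $N=p$ and $\eta^2=1/p$. The pilot costs $O(p\log^3(p/\delta))$ samples. A coordinatewise median of means costs another $O((p+\epsilon^{-2})\log(p/\delta))$.

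For (b), let $b=\min\{B,p\}$ and split the observables into $\lceil p/b\rceil$ groups of size at most $b$. For each group, a pilot on $b$ samples achieves $\eta^2=O(b^{-1}\log^3p)$ with failure probability $1/(6p)$. If this value exceeds one, an arbitrary $\hat\rho$ suffices. By (7) with $N=b$, a median of means uses $O((b+\epsilon^{-2}\log^3p)\log p)$ samples per group. Since $b\le\epsilon^{-2}$, the upper bound follows.

### Lower bound

Estimating the bias of a coin takes $\Omega(\epsilon^{-2})$ samples. It remains to prove $n\ge cp/(B\epsilon^2)$, and we may assume $n\le p/\epsilon^2$.

**The observables.** For every $k$ there are traceless Hermitian unitaries $F_1,\dots,F_p$ such that
$$\Big\|\sum_jF_j\otimes X_j\Big\|\le3\Big(\sum_j\|X_j\|^2\Big)^{1/2} \tag{8}$$
for all Hermitian $X_j$ of a common size at most $k$.

To see this, first let $\lambda_j$ be the generators of the free product of $p$ copies of $\mathbb Z_2$, in the left regular representation. Let $\Pi_j$ project onto reduced words beginning with generator $j$. These projections are mutually orthogonal, and $\lambda_j=\Pi_j\lambda_j+\lambda_j\Pi_j$. This gives (8) for the $\lambda_j$ with constant $2$.

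By strong asymptotic freeness [25], independent Haar conjugates of a traceless Hermitian unitary converge strongly to $(\lambda_j)$. In particular, the norm of each polynomial with fixed matrix coefficients converges almost surely. A finite net of tuples $(X_j)$ then gives (8) in sufficiently large dimension.

Choose such families $F_{j,z}$ in dimensions $D_z$, successively for $z=1,\dots,L$, with $k=\prod_{z'<z}D_{z'}$. We call $z$ the tag. Set $\beta=3\epsilon$ and
$$A_j=\bigoplus_zF_{j,z},\qquad \rho_0=\frac1L\bigoplus_z\frac I{D_z},\qquad \rho_j=\frac1L\bigoplus_z\frac{I+\beta F_{j,z}}{D_z}.$$
For a successful protocol, the transcripts under $\rho_0$ and each $\rho_j$ have total variation distance at least $1/3$.

**Stopping the likelihood ratio.** Consider a batch of $b\le B$ samples with distinct tags, and sort it by tag. Relative to the maximally mixed state, its density under $\rho_j$ is $Y_{j,b}$, where
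$$Y_{j,s}=\prod_{t\le s}\big(I+\beta A_j^{(t)}\big).$$
For fixed $j$ these operators commute, so they define a classical likelihood-ratio process. Stop it when it first leaves $[1/2,2]$. The stopped density has the form
$$\tilde Y_j=I+\beta\sum_{s\le b}A_j^{(s)}X_{j,s}\succeq I/4,$$
where $X_{j,s}$ is Hermitian, acts on the samples before $s$, and has norm at most $2$.

Under $\rho_j$, the increments of $\log Y_{j,s}$ are independent, are at most $2\beta$ in absolute value, and have mean in $[0,\beta^2]$. For $B\beta^2\le1/10$, Hoeffding's maximal inequality bounds the stopping probability by $2e^{-1/(32B\beta^2)}$.

Modify alternative $j$ by using $\tilde Y_j$ in each batch, and by using the null state whenever tags repeat. This changes the transcript by at most
$$n\big(2e^{-1/(32B\beta^2)}+B^2/L\big)\le1/10$$
in total variation, by the hypothesis on $B$ and for large $L$. By Pinsker's inequality, the relative entropy of the null transcript with respect to each modified alternative is at least $2/25$.

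**Information in one batch.** Condition on the tags, whose law is the same under all hypotheses. An outcome with POVM element $M$ has likelihood ratio $1+r_j$, where $r_j=\operatorname{tr}(M\tilde Y_j)/\operatorname{tr}M-1$. Applying (8) to each $s$ gives
$$\sum_jw_jr_j\le6\beta b\|w\|\quad\text{for all }w\in\mathbb R^p,$$
so $\sum_jr_j^2\le36\beta^2b^2$.

Under the null, $\mathbb E\,r_j=0$. Since $r_j\ge-3/4$, we have $-\log(1+r_j)\le-r_j+4r_j^2$. The relative entropies of this batch therefore sum over $j$ to at most $144\beta^2b^2$. The chain rule over the adaptive batches yields
$$\frac{2p}{25}\le144\beta^2Bn,$$
which is the required bound. ∎
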